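# Learning Discriminability and Transferability without Target Labels: Linear Heads on Analytic Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Ren, Xu and Liu described transferability and discriminability in unsupervised domain adaptation as equivalence and orthogonality of class subspaces, and showed that the two abilities are compatible. They left open whether the abilities are learnable in a given function class. We answer this question for linear heads on $D$ fixed features, when each of the $k$ classes is an unknown real-analytic image of a latent variable with a density and has finite eighth moments. Our learner solves one semidefinite program and uses no target labels or initial predictor.

Suppose that some head misses the two abilities by a sufficiently small defect. Up to a renaming of the target classes, the learner then matches this defect within a factor that depends only on a condition number of the classes, the class imbalance, and that head's ratio of target to source energy. The sample size is polynomial in $D$, $k$, the condition number and the inverse class proportions. The condition number is always finite. For polynomial images of Gaussians it is bounded in terms of the degree alone, and the resulting classification error is optimal in the defect up to a logarithm. When the defect is zero, $D(D+1)/2$ unlabeled points per class give exact recovery. The renaming is unavoidable in general, and for arbitrary data the problem is NP-hard.

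## 1 Introduction

In unsupervised domain adaptation (UDA), a learner receives a labeled source sample and an unlabeled target sample and must classify the target. The usual strategy is to learn a representation in which the domains agree and the classes differ. These two properties are called transferability and discriminability. Aligning the domains does not by itself give a good classifier [2], [3], and it can reduce discriminability [4].

Luo et al. [1] gave the two abilities a geometric meaning. A transformation $g$ has *maximum transferability* if each class spans the same subspace in both domains. It has *maximum discriminability* if different classes span orthogonal subspaces. They showed that such configurations can minimize a nuclear norm objective when its weight lies in $(0,1+\sqrt2]$.

This settles a question about configurations of features, with the target labels known. The algorithm of [1] replaces those labels by pseudo-labels and runs gradient descent, without a guarantee. The conclusion of [1] proposes the learnability of $g$ in a given function class as a future direction.

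We study this question for linear heads on a frozen backbone. It contains three problems.

**1)** Can a head with both abilities be found efficiently without target labels, given only that one exists?

**2)** Does this remain possible when the abilities hold only approximately?

**3)** What do the learned abilities imply for the target error?

The difficulty is that orthogonality appears only *after* the unknown head is applied. In the given features, the classes may be curved, may intersect, and may be dominated by nuisance variation that changes arbitrarily between domains. Our contributions are as follows.

- **A certificate.** A real-analytic class cannot be split into two orthogonal parts by a linear head. We prove that this fact always has a sum-of-squares certificate of degree four. For polynomial images of Gaussians, its constant depends only on the degree (Theorem 1).
- **Learnability.** For analytic classes, one semidefinite program (SDP) competes with every head of sufficiently small defect, up to a renaming of the target classes (Theorem 2). For polynomial images of Gaussians of bounded degree, with bounded class imbalance and bounded ratio of target to source energy, the approximation factor is constant and the SDP has size polynomial in both $D$ and $k$. At zero defect, recovery is exact for all analytic classes (Theorem 3).
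- **Target error.** We give a condition that excludes the renaming and allows unbounded shift. For polynomial images of Gaussians, we bound the target error with the optimal exponent (Corollary 1).

Section 2 reviews earlier work. Section 3 states the results, Section 4 describes the learner, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Related Works

**UDA.** Classical bounds control the target risk by a discrepancy and an unobservable joint error [2]. Guarantees for self-training assume a reasonably accurate pseudo-labeler and a minimizer of a nonconvex objective [6]. The nuclear norm criterion for orthogonality is due to Qiu and Sapiro [5], and [1] added the criterion for transferability. Both analyses use the labels.

**Clustering without a metric.** Generalized PCA separates $k$ linear subspaces using polynomials of degree $k$ [7]. Brubaker and Vempala [8] cluster Gaussians in time polynomial in $D$ and $k$ when their Fisher overlap is small, of order $k^{-6}$ up to logarithms for balanced classes.

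Sum-of-squares methods cluster arbitrary separated Gaussians with an exponent that grows with $k$ [9], [10]. They extend to some non-Gaussian laws in quasi-polynomial time [11]. For centered Gaussians, Anderson et al. [12] obtain time $D^{O(1)}f(1/p_{\min})$, where $p_{\min}$ is the smallest class proportion and their bound on $f$ is triply exponential. The works [9], [10], [12] need only pairwise separation and tolerate outliers, so our results do not contain theirs. Graph methods such as [13] treat curved classes, but they rely on a metric and on dense sampling.

**Tools.** Imposing a certifiable property of true clusters as an SDP constraint is the approach of [9], [10]. For monomial features in one variable, the existence of our certificate is essentially a dual form of Johnston's theorem on subspaces with non-positive partial transpose [14]. Our proof for analytic features conjugates one factor of a product, as in the spanning criterion for entanglement witnesses [15], and then uses classical polarization. The dimension-free constant comes from Reznick's identity [16] and the Gaussian rotation of Maurey and Pisier. The constraint that counts clusters comes from the max-$k$-cut relaxation [17].

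**Remaining challenge.** We know of no earlier guarantee that allows nonlinear classes of arbitrary intrinsic dimension, separation only after an unknown linear map, inexact separation, and polynomial dependence on $k$. The learnability question of [1] calls for all four.

## 3 Theoretical Analysis

Let $x\in\mathbb R^D$ be the output of a fixed backbone. The function class consists of all maps $g(x)=Wx$. Affine heads are included by appending a constant feature.

Class $i\in\{1,\dots,k\}$ has laws $P_i^s,P_i^t$ and proportions $p_i^s,p_i^t>0$ in the two domains. The learner knows $k$. It receives $n^s$ labeled source points and $n^t$ unlabeled target points, drawn independently. Put
$$A_i=p_i^s\,\mathbb E_{P_i^s}xx^\top,\qquad B_i=p_i^t\,\mathbb E_{P_i^t}xx^\top,\qquad A=\sum_iA_i,\qquad B=\sum_iB_i .$$
Let $p_{\min}$ be the smallest of the $2k$ proportions, and let $\beta=\max_{i,j}p_i^t/p_j^t$. We write $M[u]=u^\top Mu$. The letter $C$ denotes absolute constants.

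### 3.1 Geometric Setting and Definitions

**Definition 1.** A law on $\mathbb R^D$ with finite eighth moments is:

**(i)** *analytic* if it is the law of $\Phi(\xi)$, where $\xi$ has a Lebesgue density on a connected open set $U\subseteq\mathbb R^m$ and $\Phi:U\to\mathbb R^D$ is real-analytic;

**(ii)** *of degree $r\ge1$* if, in addition, $\xi$ is standard Gaussian and $\Phi$ is a polynomial map of degree at most $r$.

The map $\Phi$ is the process that generates the class, followed by the backbone. Networks built from affine layers, GELU, tanh and softmax are analytic. The map, the latent dimension and the density are unknown, and they may differ for every class and domain. In (i), the density may have several modes or disconnected support.

For a permutation $\pi$, call $g$ **$\pi$-perfect** if, for each $i$, the images of source class $i$ and target class $\pi(i)$ span the same nonzero subspace, and these $k$ subspaces are orthogonal. For $\pi=\mathrm{id}$, this is maximum transferability and discriminability in the sense of [1], with no collapsed class.

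For example, suppose that class $i$ has the form $x=T\,(a(\xi)e_i,\Psi(\xi))$, with a common unknown invertible matrix $T$. The scalar function $a\not\equiv0$ and the nuisance map $\Psi$ may depend arbitrarily on the class and the domain. Then an id-perfect head exists.

**Definition 2.** Let $W$ have rows $u_1^\top,\dots,u_k^\top$. Its *defect* and its *gain* are
$$\mathcal E_\pi(W)=\sum_{i=1}^k\frac{(A-A_i)[u_i]+(B-B_{\pi(i)})[u_i]}{\min\{A[u_i],B[u_i]\}},\qquad 
\Lambda(W)=\max_i\frac{B[u_i]}{\min\{A[u_i],B[u_i]\}} .$$
A fraction with zero denominator is infinite.

The defect is small when each coordinate is active in both domains and has little energy outside its own class. It is controlled by the objective of [1], as we now state.

For a head $V\in\mathbb R^{d\times D}$ and $M\succeq0$, let $\nu(M)=\operatorname{tr}(VMV^\top)^{1/2}$. The population versions of the two nuclear norm criteria are
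$$\mathcal L_{\rm TB}=\sum_i\big(\nu(A_i)+\nu(B_i)-\nu(A_i+B_i)\big),\qquad \mathcal L_{\rm DB}=\sum_i\nu(A_i+B_i)-\nu(A+B).$$
The gap to the lower bound of [1, Theorem 3(iii)] is $\Delta=\mathcal L_{\rm DB}-\lambda\mathcal L_{\rm TB}+(2-\sqrt2)\lambda d$.

**Proposition 1.** *Let the classes have finite second moments.*

**(i)** *If $\mathcal E_\pi(W)=0$, then $W$ is $\pi$-perfect. If a $\pi$-perfect head of any width exists, then $\mathcal E_\pi(W)=0$ for some $W$.*

**(ii)** *Let $0<\lambda<1+\sqrt2$, and suppose that $VAV^\top\preceq I$ and $VBV^\top\preceq I$. Put*
$$\mu=(2-\sqrt2)\lambda,\qquad c_\lambda=\min\{\mu,\sqrt2-\mu\},\qquad \gamma=\min_i\tfrac12\operatorname{tr}V(A_i+B_i)V^\top .$$
*If $\gamma>0$ and $\Delta\le c_\lambda\gamma/8$, then some $W$ has $\Lambda(W)\le2$ and $\mathcal E_{\rm id}(W)\le8\Delta/(c_\lambda\gamma)$.*

A condition on $\gamma$ is needed, because $\Delta$ also vanishes when one class fills the space and the others are mapped to zero.

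### 3.2 Motivation: Products that Vanish

If $\mathcal E_{\rm id}(W)=0$, then $(u_i^\top x)(u_j^\top x)=0$ on the whole target domain for $i\ne j$. These equations involve no labels. For arbitrary data, however, they are hard to solve.

**Proposition 2.** *Given finite labeled source data and unlabeled target data, it is NP-hard to decide whether some target labeling admits an id-perfect linear head. This holds already for $k=2$.*

On an analytic class, a product vanishes only if one of its factors does. So no solution of these equations can cut such a class in two. A linear relaxation cannot use this fact directly, since a curved class may satisfy many other quadratic equations. We need a convex condition that distinguishes products from general quadratic forms.

### 3.3 A Principle for Recognizing Classes

For polynomials $F,G$ in $u,v\in\mathbb R^D$, write $F\trianglelefteq G$ if $G-F$ is a sum of squares of real bilinear forms in $(u,v)$. This is a semidefinite constraint with a $D^2\times D^2$ Gram matrix.

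**Definition 3.** A law has *condition number at most $\kappa\ge1$* if
$$\mathbb E(u^\top x)^2\cdot\mathbb E(v^\top x)^2\ \trianglelefteq\ \kappa\,\mathbb E\big[(u^\top x)^2(v^\top x)^2\big],\tag{1}$$
and every quadratic form $q(x)=x^\top Mx$ satisfies
$$\Pr\{|q(x)|<\|q\|_4/\kappa\}\le1/8 .\tag{2}$$
Here $\|\cdot\|_p$ is the $L^p$ norm under the law.

**Theorem 1.** **(i)** *Every analytic law has a finite condition number.*

**(ii)** *Every law of degree $r$ has condition number at most $(Cr)^{2r}$, whatever its feature dimension, latent dimension and coefficients.*

The main part is (1). It bounds a product evaluated at two independent points of a class by the same product evaluated at one point. Its degree is four however complicated $\Phi$ is. Connectedness alone would not suffice: the ReLU features $x=(\max\{\xi,0\},\max\{-\xi,0\})$ of a Gaussian $\xi$ violate (1) at $u=e_1$, $v=e_2$.

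### 3.4 Learnability of Geometric Properties

The next results concern Algorithm 1 of Section 4. Its only inputs are the samples and $k$.

**Theorem 2 (Approximate abilities).** *Let all $2k$ class laws be analytic, with condition number at most $\kappa$, and let $0<\delta<1$. Fix any $W$ with $\mathcal E_{\rm id}(W)\le1/(C\beta\kappa^7)$. If*
$$n^s,\ n^t\ \ge\ \frac{C\kappa^4kD^2}{\delta\,p_{\min}},$$
*then, with probability at least $1-\delta$, the output $\hat W$ satisfies*
$$\mathcal E_\pi(\hat W)\le C\beta\kappa^6\,\Lambda(W)\,\mathcal E_{\rm id}(W)\tag{3}$$
*for some permutation $\pi$.*

The head $W$ may be chosen with full knowledge of the labeled target distribution. For classes of bounded degree, with bounded imbalance and gain, the absence of target labels thus costs a constant factor and a permutation. Neither this factor nor the threshold on the defect then depends on $D$, $k$ or the latent dimensions. There is no additive sampling error in (3). By Proposition 1, the theorem applies whenever some head has a sufficiently small relative gap $\Delta/\gamma$.

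At zero defect, the condition number and the imbalance play no role.

**Theorem 3 (Exact abilities).** *Let all class laws be analytic, and suppose that an id-perfect linear head exists. Suppose that the sample contains at least $D$ points of each source class and $D(D+1)/2$ points of each target class. Then, almost surely, Algorithm 1 recovers the partition of the target sample exactly, and $\hat W$ is $\pi$-perfect for some $\pi$.*

The permutation cannot be removed in general. If a $\pi$-perfect head exists for some $\pi\ne\mathrm{id}$, renaming the target classes gives a second problem with the same assumptions and the same observable data. Every learner then has expected error at least $\frac12\sum_{\pi(i)\ne i}p_i^t$ on one of the two problems. If no such head exists, Theorem 3 gives $\pi=\mathrm{id}$. So in the exact case, Algorithm 1 finds the target labels whenever the two abilities determine them.

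**Corollary 1 (Target error).**

**(i)** *Let $L\ge1$, and suppose that for each $i$ either $A_i\preceq LB_i$ or $B_i\preceq LA_i$. Then $\pi=\mathrm{id}$ in Theorem 3. The same holds in Theorem 2 if the right side of (3) is less than $1/L$.*

**(ii)** *In Theorem 2, let the target laws have degree $r$, and suppose that the right side of (3) is at most $1/2$. Put $\zeta=\max_jp_j^t\cdot\mathcal E_\pi(\hat W)$. On the same event, the output classifier satisfies*
$$\Pr_{\rm target}\{y\ne\pi(\hat h(x))\}\le Cr\,\zeta^{1/(2r)}\sqrt{\log(e/\zeta)},$$
*where the bound is zero if $\zeta=0$. The exponent $1/(2r)$ cannot be improved, even for the Bayes classifier.*

The condition in (i) is one-sided. It holds, with $L$ depending only on the proportions, if each target class is its source class plus independent centered nuisance of any size.

**Remark 1.** If the source terms are deleted from Definition 2 and Algorithm 1, the same proofs give clustering theorems. A Fisher overlap $\phi$ in the sense of [8] gives defect at most $k\phi/(1-\phi)$, by projecting the class indicators onto the affine functions. For balanced Gaussian classes and small constant error, overlap of order $1/k$ therefore suffices, compared with $k^{-6}$ in [8].

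## 4 A Certificate-Oriented Model

### 4.1 Overall Model and Analysis

Write $n=n^t$, and let $x_1,\dots,x_n$ be the target points. The variable $\omega_{ab}$ relaxes the statement that $x_a$ and $x_b$ belong to the same class. We minimize $\tau\ge0$ over symmetric matrices $\omega\in[0,1]^{n\times n}$ subject to
$$\omega_{aa}=1,\qquad \omega_{ab}+\omega_{bc}-\omega_{ac}\le1,\qquad \omega\succeq\tfrac1k\mathbf 1\mathbf 1^\top,\tag{4}$$
$$\sum_{a,b}\omega_{ab}(u^\top x_a)^2(v^\top x_b)^2\ \trianglelefteq\ \tau\sum_a(u^\top x_a)^2(v^\top x_a)^2 .\tag{5}$$

Theorem 1 makes the true partition feasible. Conversely, (5) holds for all $u,v$, and hence for two rows of the unknown good head. For those rows the right side is small, so little weight can join different classes. The last constraint in (4) then prevents classes from being split. Thus the SDP uses the good head without searching for it.

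**Complexity analysis.** The SDP has $O(n^2+D^4)$ variables and $O(n^3+D^4)$ linear constraints. The remaining work is $O(n+k^2)$ generalized eigenvalue problems and one bipartite matching. We treat these standard problems as solved exactly and do not analyze bit precision.

### 4.2 Algorithm

Let $\hat A_i,\hat A,\hat B$ be the empirical versions of $A_i,A,B$. For a set $J$ of target indices, put $\hat B_J=\frac1n\sum_{a\in J}x_ax_a^\top$, and let $J^c$ be its complement.

> **Algorithm 1.**
>
> 1. Solve the SDP (4)–(5).
> 2. For each target index $b$, form the ball $\mathcal N_b=\{a:\omega_{ab}\ge7/8\}$ and its score $\min_u\hat B_{\mathcal N_b^c}[u]/\hat B[u]$.
> 3. Scan the balls in order of increasing score. Keep a ball if it is disjoint from those already kept, and stop after keeping $k$. Call their centers $b_1,\dots,b_k$, and put $J_j=\{a:\omega_{ab_j}\ge5/8\}$.
> 4. For each pair $(i,j)$, put $R_{ij}=\hat A-\hat A_i+\hat B_{J_j^c}$ and $c_{ij}(u)=R_{ij}[u]/\min\{\hat A[u],\hat B[u]\}$. Minimize $R_{ij}[u]$ subject to $\hat A[u]=1$ to get $u'$, and subject to $\hat B[u]=1$ to get $u''$. Let $u_{ij}$ be whichever of $u',u'',u'+u''$ has the smallest cost $c_{ij}$.
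> 5. Find a permutation $\sigma$ minimizing $\sum_ic_{i\sigma(i)}(u_{i\sigma(i)})$. Let $\hat u_i$ be $u_{i\sigma(i)}$, scaled so that $\hat B[\hat u_i]=1$.
> 6. Output the sets $J_j$, the head $\hat W$ with rows $\hat u_i^\top$, and the classifier $\hat h(x)=\arg\max_i|\hat u_i^\top x|$.

If a step cannot be completed, the output is arbitrary. The minima in Steps 2 and 4 are attained. Indeed, for $R,S\succeq0$ with $S\ne0$, minimizing $R[u]/S[u]$ amounts to maximizing $S[u]/(R+S)[u]$ on the range of $R+S$.

## 5 Conclusion

For linear heads on analytic classes, the geometric abilities of [1] can be learned without target labels, up to the names of the classes, whenever some head has a sufficiently small defect. For polynomial images of Gaussians, the condition number that governs this result does not depend on any dimension.

Two questions remain. For general analytic networks we prove only that the condition number is finite, and it would be useful to bound it in terms of their weights. We also do not treat heads with trainable hidden layers, which are used in the experiments of [1].

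## Supplementary Material

### A. Proofs of Propositions 1 and 2

**Proposition 1(i).** If the defect is zero, then $u_i^\top x$ vanishes almost surely outside source class $i$ and target class $\pi(i)$. It does not vanish almost surely on either of these two classes. Hence both span the $i$-th coordinate axis.

Conversely, let $V$ be $\pi$-perfect. Choose a nonzero $z_i$ in its $i$-th class subspace and put $u_i=V^\top z_i$. Every numerator in the defect is then zero, and every denominator is positive.

**Proposition 1(ii).** Put $S_i=\frac12V(A_i+B_i)V^\top$ and $S=\sum_iS_i\preceq I$. Define
$$D_1=\sum_i\operatorname{tr}S_i^{1/2}-\operatorname{tr}S^{1/2},\qquad D_2=d-\operatorname{tr}S^{1/2}.$$
Both are nonnegative, the first by the triangle inequality for the nuclear norm. We have $\mathcal L_{\rm DB}=\sqrt2D_1$. Concavity of the trace of the square root gives $\mathcal L_{\rm TB}\le(2-\sqrt2)\sum_i\operatorname{tr}S_i^{1/2}$. Hence
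$$\Delta\ge(\sqrt2-\mu)D_1+\mu D_2\ge c_\lambda(D_1+D_2).$$

Let $t_i=\operatorname{tr}S_i(I-S_i)$. On $[0,1]$ we have $t-t^2\le2(\sqrt t-t)$ and $\sqrt t-t\le1-\sqrt t$. Therefore
$$\sum_it_i\le2\big(D_1+\operatorname{tr}(S^{1/2}-S)\big)\le2\Delta/c_\lambda\le\gamma/4 .$$

Put $H_i=V^\top S_iV$ and $R_i=A-A_i+B-B_i$. Then $\operatorname{tr}R_iH_i=2\operatorname{tr}S_i(S-S_i)\le2t_i$. Since $0\preceq I-VAV^\top\preceq2(I-S)\preceq2(I-S_i)$, we also have
$$\tfrac12\operatorname{tr}S_i\le\operatorname{tr}S_i-2t_i\le\operatorname{tr}AH_i\le\operatorname{tr}S_i .$$
The same holds for $B$, so $c=\operatorname{tr}BH_i/\operatorname{tr}AH_i$ lies in $[1/2,2]$.

We now use the rank-one decomposition of [19]. The symmetric matrix $H_i^{1/2}(B-cA)H_i^{1/2}$ has trace zero, so it has zero diagonal in some orthonormal basis $(e_l)$. The vectors $v_l=H_i^{1/2}e_l$ satisfy
$$B[v_l]=cA[v_l],\qquad \sum_lR_i[v_l]\le2t_i,\qquad \sum_l\min\{A[v_l],B[v_l]\}\ge\gamma/2 .$$
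One of them has $R_i[v_l]/\min\{A[v_l],B[v_l]\}\le4t_i/\gamma$. Take it as $u_i$ and sum over $i$. ∎

**Proposition 2.** We adapt the reduction for mixed linear equations in [18]. Let $c\in\mathbb Z^m$ be an instance of Partition, and let $t=\sum_lc_l$. In $\mathbb R^m\times\mathbb R^2$, take the source points $(0,1,0)$ and $(0,0,1)$, with labels 1 and 2. The target points are $(e_l,0,0)$ and $(e_l,-1,-1)$ for $l\le m$, together with $(2c,-t,-t)$.

By Proposition 1(i), a suitable labeling exists exactly when there are $u_1=(w,1,0)$ and $u_2=(w',0,1)$ such that $(u_1^\top x)(u_2^\top x)$ vanishes at every target point and neither factor vanishes at all of them.

The first $2m$ points give $w_lw_l'=(w_l-1)(w_l'-1)=0$. Equivalently, $w_l\in\{0,1\}$ and $w_l'=1-w_l$. Then neither factor vanishes at all target points. The last point gives $2w^\top c=t$, which is the Partition condition. ∎

### B. Proof of Theorem 1

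We use four elementary facts.

- If $Q\le Q'$ are quadratic forms on real $D\times D$ matrices, then $Q(uv^\top)\trianglelefteq Q'(uv^\top)$.
- If $0\preceq S\preceq S'$ and $0\preceq T\preceq T'$, then $S[u]T[v]\trianglelefteq S'[u]T'[v]$.
- Sums of squares of bilinear forms make a closed convex cone, so $\trianglelefteq$ is preserved by expectations.
- If $Q,Q'$ are nonnegative quadratic forms on a finite-dimensional space and $\ker Q'\subseteq\ker Q$, then $Q\le cQ'$ for some finite $c$.

We also use that a nonzero analytic function on a connected open set vanishes only on a Lebesgue null set.

**Part (i).** Fix $\xi_0\in U$. Extend $\Phi$ to a bounded holomorphic map on a small complex ball $\mathbb B$ centered at $\xi_0$. The extension satisfies $\Phi(\bar z)=\overline{\Phi(z)}$. Let $x'$ be an independent copy of $x$. For real matrices $M$, not necessarily symmetric, define
$$Q_0(M)=\mathbb E(x^\top Mx')^2,\qquad Q_1(M)=\int_{\mathbb B}|\Phi(z)^\top M\Phi(\bar z)|^2,$$
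$$Q_2(M)=\int_{\mathbb B}|\Phi(z)^\top M\Phi(z)|^2,\qquad Q_3(M)=\mathbb E(x^\top Mx)^2 .$$

If $Q_3(M)=0$, then $\Phi^\top M\Phi$ vanishes on a set of positive measure. It therefore vanishes on $U$, and its extension vanishes on $\mathbb B$. Hence $Q_2\le c_2Q_3$ for some finite $c_2$.

If $Q_1(M)=0$, the holomorphic function $H(z,z')=\Phi(z)^\top M\Phi(z')$ satisfies $H(z,\bar z)=0$ on $\mathbb B$. Apply all derivatives $\partial_z^\alpha\partial_{\bar z}^{\alpha'}$ to this identity at $\xi_0$. This shows that every Taylor coefficient of $H$ at $(\xi_0,\xi_0)$ is zero. By analyticity, $\Phi(\xi)^\top M\Phi(\xi')=0$ on $U\times U$. Hence $Q_0\le c_1Q_1$ for some finite $c_1$.

For real $v$ we have $|v^\top\Phi(\bar z)|=|v^\top\Phi(z)|$. So $Q_1(uv^\top)$ and $Q_2(uv^\top)$ are the same polynomial, and
$$Q_0(uv^\top)\ \trianglelefteq\ c_1Q_1(uv^\top)=c_1Q_2(uv^\top)\ \trianglelefteq\ c_1c_2\,Q_3(uv^\top).$$
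This is (1).

If (2) failed for every $\kappa$, there would be forms $q_l$ with $\|q_l\|_4=1$ and $\Pr\{|q_l|<1/l\}>1/8$. They lie in a finite-dimensional subspace of $L^4$. A subsequence converges to a form $q$ with $\|q\|_4=1$ and $\Pr\{q=0\}\ge1/8$. This contradicts the analyticity of $q\circ\Phi$.

**Part (ii).** We first prove a certificate on the circle. For a binary form $\varphi=\sum_\alpha\varphi_\alpha t^\alpha$ of degree $N$ in $t=(t_1,t_2)$, the Fischer norm is $\|\varphi\|_F^2=\sum_\alpha\alpha!\,|\varphi_\alpha|^2$. For real $\varphi$, the adjoint of multiplication by $\varphi$ is $\varphi(\partial)$. Leibniz's rule then gives Reznick's identity [16] for real forms $\varphi,\psi$ of degree $N$:
$$\|\varphi\psi\|_F^2=\langle\psi,\varphi(\partial)(\varphi\psi)\rangle_F=\sum_\alpha\frac1{\alpha!}\big\|(\partial^\alpha\varphi)(\partial)\psi\big\|_F^2 .$$
The terms with $|\alpha|=N$ sum to $\|\varphi\|_F^2\|\psi\|_F^2$. The other terms are sums of squares of bilinear forms in the coefficients. Thus $\|\varphi\|_F^2\|\psi\|_F^2\trianglelefteq\|\varphi\psi\|_F^2$.

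Let $\|\varphi\|_\circ^2$ be the mean of $\varphi^2$ on the unit circle. Write $\varphi=\sum_ja_jz^j\bar z^{N-j}$ with $z=t_1+\mathrm it_2$. The Fischer norm is invariant under unitary substitutions, so
$$\|\varphi\|_F^2=2^N\sum_jj!\,(N-j)!\,|a_j|^2,\qquad \|\varphi\|_\circ^2=\sum_j|a_j|^2 .$$
Hence $N!\|\varphi\|_\circ^2\le\|\varphi\|_F^2\le2^NN!\|\varphi\|_\circ^2$. Also, $\varphi(t)^2\le(N+1)\|\varphi\|_\circ^2$ on the circle. For any two points $t,t'$ of the circle, we obtain
$$\varphi(t)^2\psi(t')^2\ \trianglelefteq\ \frac{(N+1)^2}{N!^2}\|\varphi\psi\|_F^2\ \trianglelefteq\ (N+1)^216^N\|\varphi\psi\|_\circ^2 .\tag{6}$$

Now let $\xi,\xi'$ be independent standard Gaussians, and put $\xi_\theta=\xi\cos2\theta+\xi'\sin2\theta$. For fixed $\xi,\xi'$, the function $u^\top\Phi(\xi_\theta)$ is a binary form of degree $N=2r$ in $(\cos\theta,\sin\theta)$, once its lower-order terms are multiplied by powers of $\cos^2\theta+\sin^2\theta$. Its coefficients are linear in $u$.

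Apply (6) to this form at $\theta=0$ and to the corresponding form for $v$ at $\theta=\pi/4$. Then take expectations. Every $\xi_\theta$ is standard Gaussian, so (1) holds with constant $(2r+1)^2256^r$.

For (2), we use two known inequalities for a nonzero polynomial $f$ of degree at most $l$ in Gaussian variables:
$$\Pr\{|f|\le t\|f\|_2\}\le Cl\,t^{1/l},\qquad \|f\|_p\le(p-1)^{l/2}\|f\|_2\quad(p\ge2).\tag{7}$$
They are the Carbery–Wright inequality [20] and Gaussian hypercontractivity [22]. With $l=2r$, they bound the probability in (2) by $Cr(3^r/\kappa)^{1/(2r)}$. So $\kappa=(Cr)^{2r}$ gives both (1) and (2), for a large enough $C$. ∎

### C. Two Deterministic Lemmas

Let $I_j$ index the target points of true class $j$, and let $y_a$ be the true label of $x_a$. Put $n_j=|I_j|$, $p_j=p_j^t$ and $\hat B_j=\hat B_{I_j}$. Write $\mathbb E_j$ for expectation under $P_j^t$, and $\hat{\mathbb E}_j$ for the average over $I_j$.

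The true partition $\omega^*_{ab}=\mathbf 1\{y_a=y_b\}$ satisfies (4). Its last constraint is the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $(\omega,\tau)$ be feasible. Given $u_1,\dots,u_k$, put $h_i(x)=(u_i^\top x)^2$, and assume that $w_j=\sum_{a\in I_j}h_j(x_a)>0$ for all $j$. For $a\in I_j$ let $s_a=h_j(x_a)/w_j$, and let $\eta=\sum_{y_a\ne y_b}s_as_b\omega_{ab}$. Then*
$$\sum_{y_a=y_b}s_as_b(1-\omega_{ab})\ \le\ \eta\ \le\ \tau\sum_a\sum_{i\ne j}\frac{h_i(x_a)h_j(x_a)}{w_iw_j}.$$

*Proof.* For the second inequality, evaluate (5) at $(u_i/\sqrt{w_i},u_j/\sqrt{w_j})$. On the left, keep only the terms with $a\in I_i$ and $b\in I_j$. Then sum over $i\ne j$.

For the first inequality, note that $s$ sums to one on each class. By (4), $s^\top\omega s\ge k$. The leftmost sum equals $k-(s^\top\omega s-\eta)$, which is at most $\eta$. ∎

**Lemma 2.** *In Step 4, $c_{ij}(u_{ij})\le16\,c_{ij}(u)$ for every $u$.*

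*Proof.* Both $R_{ij}[u']$ and $R_{ij}[u'']$ are at most $c_{ij}(u)$. If $\hat B[u']\ge1/4$ or $\hat A[u'']\ge1/4$, the corresponding vector has cost at most $4c_{ij}(u)$. Otherwise, the triangle inequality for seminorms gives $\hat A[u'+u'']\ge1/4$, $\hat B[u'+u'']\ge1/4$ and $R_{ij}[u'+u'']\le4c_{ij}(u)$. ∎

### D. Proof of Theorem 2

Let $\varepsilon=\mathcal E_{\rm id}(W)=\sum_i\ell_i$, where $\ell_i$ is the $i$-th term of the defect. Since $\ell_i\le1/2$, we may scale the rows so that $B_i[u_i]=1$. Then $1\le B[u_i]\le2$. Put
$$h_i(x)=(u_i^\top x)^2,\qquad \rho_j=\sum_{i\ne j}h_i,\qquad L_j=p_j\mathbb E_j\rho_j .$$
Then $\mathbb E_jh_j=1/p_j$ and $\sum_jL_j=\sum_i(B-B_i)[u_i]\le2\varepsilon\le1$.

**Sampling.** By (2), every quadratic form satisfies
$$\|q\|_4\le2\kappa\|q\|_1\tag{8}$$
on every class. We claim that the following events hold together with probability at least $1-\delta$.

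- **(E1)** In both domains, each class count is within a factor 2 of its mean. Each empirical class-conditional second moment matrix is within a factor 2 of its mean in the order $\preceq$. In particular, $\frac14A_i\preceq\hat A_i\preceq4A_i$ and $\frac14B_j\preceq\hat B_j\preceq4B_j$.
- **(E2)** For every $j$ and every quadratic form $q$, at least $3n_j/4$ points of $I_j$ satisfy $|q(x_a)|\ge(\mathbb E_jq^4)^{1/4}/\kappa$.
- **(E3)** For every $j$, $\hat{\mathbb E}_jh_j^2\le2\mathbb E_jh_j^2$ and $\hat{\mathbb E}_j\rho_j^2\le2\mathbb E_j\rho_j^2$.

The counts are controlled by Chebyshev's inequality. Condition on the labels from now on.

For the matrices in (E1), whiten a class on its span. By (8), the expected squared Frobenius error is at most $\mathbb E|x|^4/n_j\le4\kappa^2D^2/n_j$. By Markov's inequality, the error exceeds $1/2$ with probability at most $16\kappa^2D^2/n_j$. Source classes are treated in the same way.

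For (E2), we use the small-ball argument of [21]. The sets $\{|x^\top Mx|<t\}$ are intersections of two halfspaces in the variable $xx^\top$, so their VC dimension is $O(D^2)$. Once $n_j\ge C(D^2+\log(k/\delta))$, the VC inequality bounds all deviations of their frequencies by $1/8$, except with probability $\delta/(4k)$. Now apply (2).

By (8) and Chebyshev's inequality, each bound in (E3) fails with probability at most $16\kappa^4/n_j$. A union bound proves the claim. The rest of the proof assumes (E1)–(E3).

**The SDP value.** By (E2), $\mathbb E_jq^2\le\frac43\kappa^2\hat{\mathbb E}_jq^2$ for all $q$. Together with (E1) and (1), this gives
$$\hat{\mathbb E}_j(u^\top x)^2\cdot\hat{\mathbb E}_j(v^\top x)^2\ \trianglelefteq\ 6\kappa^3\,\hat{\mathbb E}_j\big[(u^\top x)^2(v^\top x)^2\big].$$
Multiply by $n_j^2$ and sum over $j$. This shows that $\omega^*$ is feasible with value $6\kappa^3\max_jn_j$. The optimal solution therefore has $\tau\le12\kappa^3n\max_jp_j$.

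**The weight between classes.** By (E3) and (8),
$$\hat{\mathbb E}_jh_j^2\le8\kappa^2/p_j^2,\qquad \hat{\mathbb E}_j\rho_j^2\le8\kappa^2L_j^2/p_j^2 .$$
The Cauchy–Schwarz inequality and $L_j\le1$ give
$$\sum_a\sum_{i\ne i'}h_i(x_a)h_{i'}(x_a)\le\sum_jn_j\hat{\mathbb E}_j(2h_j\rho_j+\rho_j^2)\le48\kappa^2n\sum_j\frac{L_j}{p_j}\le\frac{96\kappa^2n\varepsilon}{\min_jp_j}.$$
In Lemma 1 we have $w_j\ge n/4$. Hence
$$\eta\le C\beta\kappa^5\varepsilon .\tag{9}$$
By the assumption on $\varepsilon$, we may suppose that $\eta$ and $\varepsilon$ are both at most $10^{-5}\kappa^{-2}$.

**Rounding.** Let $J\subseteq I_j$ have at least $n_j/2$ points. Apply (E2) to $q=(u^\top x)^2$. At least $n_j/4$ points of $J$ then satisfy $q(x_a)\ge\mathbb E_jq/\kappa$. This holds for every $u$, so
$$\hat B_J\succeq\frac{B_j}{8\kappa},\qquad\text{and hence}\qquad \sum_{a\in J}s_a\ge\frac1{32\kappa}.\tag{10}$$

Say that a set *holds* class $j$ if it contains more than half of $I_j$. By (4), $1-\omega$ is a pseudometric, and $\mathcal N_b$ is a ball of radius $1/8$ for it. Inequality (10) has two consequences.

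- **(a)** If two sets hold two different classes, then some point of the first is at distance more than $1/2$ from some point of the second. Otherwise $\eta\ge\frac12(32\kappa)^{-2}$, which is false. The two sets may coincide.
- **(b)** For every set $J$, we have $8\kappa\,\hat B_{J^c}\succeq\sum_{j\text{ not held by }J}B_j$.

By the first inequality of Lemma 1 and averaging, there are points $b_j^*\in I_j$ such that the numbers $\eta_j=\sum_{a\in I_j}s_a(1-\omega_{ab_j^*})$ satisfy $\sum_j\eta_j\le\eta$. Let $\mathcal N_j^*$ be the ball centered at $b_j^*$. The $s$-weight of $I_j\setminus\mathcal N_j^*$ is at most $8\eta_j$. By (10), $\mathcal N_j^*$ holds class $j$. By (E1),
$$\hat B_{(\mathcal N_j^*)^c}[u_j]\le32\eta_j+4(B-B_j)[u_j].\tag{11}$$
The score of $\mathcal N_j^*$ is therefore at most $128\eta+32\varepsilon<1/(32\kappa)$.

Call a ball *good* if its score is below $1/(32\kappa)$. By (b) and (E1), a good ball holds at least one class. By (a), it holds only one. Two good balls that hold the same class intersect. Two that hold different classes are disjoint, because otherwise their union would have diameter at most $1/2$, contrary to (a).

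Every class is held by a good ball. So Step 3 keeps exactly one good ball for each class, before it reaches any other ball. Renumber the kept balls so that $\mathcal N_{b_j}$ holds class $j$.

The ball $\mathcal N_{b_j}$ meets $\mathcal N_j^*$. Thus $J_j$, which has radius $3/8$, contains $\mathcal N_j^*$. Every point of $J_j$ is within $1/2$ of every point of $\mathcal N_{b_j}$. By (a), $J_j$ holds no class other than $j$.

**Matching.** By (b) and (E1), $(A-A_i)+(B-B_j)\preceq8\kappa R_{ij}$. Let $\pi$ be the matching of Step 5 in the new numbering. Using (E1) for the denominators, then optimality of the matching and Lemma 2, we get
$$\mathcal E_\pi(\hat W)\le32\kappa\sum_ic_{i\pi(i)}(u_{i\pi(i)})\le512\kappa\sum_ic_{ii}(u_i).$$
Since $J_i\supseteq\mathcal N_i^*$, inequality (11) gives
$$c_{ii}(u_i)\le\frac{4(A-A_i)[u_i]+4(B-B_i)[u_i]+32\eta_i}{\frac14\min\{A[u_i],B[u_i]\}}\le16\ell_i+128\Lambda(W)\eta_i .$$
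The last step uses $B[u_i]\ge1$. Summing over $i$ and applying (9) proves (3). ∎

### E. Proof of Theorem 3

Let $\Psi$ be an analytic vector-valued map on $U$. Any proper subspace of the span of $\Psi(U)$ contains $\Psi(\xi)$ with probability zero. So independent samples of $\Psi(\xi)$ almost surely span this space once their number reaches its dimension.

Apply this to $\Phi$ for all classes, and to $\Phi\Phi^\top$ for the target classes. Almost surely, $\hat A_i$ and $\hat B_j$ have the same kernels as $A_i$ and $B_j$. Also, $\hat{\mathbb E}_j(x^\top Mx)^2$ and $\mathbb E_j(x^\top Mx)^2$ have the same kernel as quadratic forms in $M$. By Theorem 1(i) and the facts at the start of Section B, each empirical target class satisfies (1) with a finite constant. Hence $\omega^*$ is feasible for some finite $\tau$. The minimum is attained, since the feasible set is closed and $\omega$ is bounded.

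By Proposition 1(i), there is a $W$ with $\mathcal E_{\rm id}(W)=0$. Apply Lemma 1 to its rows. The rightmost expression is zero. All weights $s_a$ are positive almost surely, because $u_j^\top\Phi$ is a nonzero analytic function on class $j$. It follows that $\omega=\omega^*$.

The balls and the sets $J_j$ are therefore exactly the target classes. By Lemma 2, the true matching has cost zero, so the returned matching also has cost zero. Equality of the empirical and population kernels gives $\mathcal E_\pi(\hat W)=0$. Proposition 1(i) completes the proof. ∎

### F. Proof of Corollary 1

**Part (i).** Suppose that $\pi(i)\ne i$. If $A_i\preceq LB_i$, then
$$(A-A_i)+(B-B_{\pi(i)})\succeq A-A_i+B_i\succeq A/L .$$
If $B_i\preceq LA_i$, put $i'=\pi^{-1}(i)\ne i$. Then
$$(A-A_{i'})+(B-B_i)\succeq A_i+B-B_i\succeq B/L .$$
In both cases, one term of $\mathcal E_\pi(\hat W)$ is at least $1/L$, which is a contradiction.

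**Part (ii).** If $\zeta=0$, the error is zero by analyticity. Otherwise, note that (E1) gives $\frac14\le B[\hat u_i]\le4$. For $j=\pi(i)$, put
$$f_j=\hat u_i^\top x,\qquad \hat\rho_j=\sum_{i'\ne i}(\hat u_{i'}^\top x)^2,\qquad \zeta_j=\frac{\mathbb E_j\hat\rho_j}{\mathbb E_jf_j^2}.$$
The defect is at most $1/2$, so $\mathbb E_jf_j^2\ge1/(8p_j)$. Also, $\sum_jp_j\mathbb E_j\hat\rho_j\le4\mathcal E_\pi(\hat W)$. Hence $\sum_jp_j\zeta_j\le32\zeta$.

An error on class $j$ requires $f_j^2\le\hat\rho_j$. Let $l=\log(e/\zeta)\ge1$. By (7) and the triangle inequality, $\|\hat\rho_j\|_l\le(2l)^r\mathbb E_j\hat\rho_j$. So $\hat\rho_j$ exceeds $e(2l)^r\mathbb E_j\hat\rho_j$ with probability at most $e^{-l}$. The first inequality in (7) now bounds the error on class $j$ by
$$e^{-l}+Cr\sqrt l\,\zeta_j^{1/(2r)} .$$
Averaging over $j$ and applying Jensen's inequality gives the stated bound.

For optimality, take two equally likely classes, the same in both domains, with laws
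$$(\xi_1^r,\sqrt\varepsilon\,\xi_2^r)\qquad\text{and}\qquad(\sqrt\varepsilon\,\xi_1^r,\xi_2^r),\qquad 0<\varepsilon<1 .$$
The identity head has gain one and defect at most $4\varepsilon$. Put $\theta=\varepsilon^{1/(2r)}$. The two classes are images of $(\xi_1,\theta\xi_2)$ and $(\theta\xi_1,\xi_2)$ under the same map. Their Bayes error is thus at least that of these two Gaussians, which is $\Pr\{|\xi_1|<\theta|\xi_2|\}=\frac2\pi\arctan\theta\ge\frac12\varepsilon^{1/(2r)}$. ∎
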